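# Multiple Equilibria and Hardness of the Pure Price of Anarchy in a Miner's Dilemma Game with Unequal Betrayal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the miner's dilemma, mining pools infiltrate one another with miners who collect rewards but withhold blocks. Wang and Chen let a fraction $p$ of the infiltrators betray their own pool by submitting blocks. For two pools they proved that the pure Nash equilibrium is unique, showed how to compute it, and bounded the pure price of anarchy (PPoA) by 2. They conjectured that uniqueness and the bound extend to $N$ pools.

We show that uniqueness and efficient computation break down once betrayal rates may differ. For every $N\ge3$, there is a game with at least $2^{N-1}-1$ strict equilibria in which one dominant pool has a rate close to 1 and all other pools share any prescribed rate below 1. If rates depend on both attacker and victim, then $\mathrm{PPoA}-1$ is NP-hard to approximate within any constant factor, even when a pure equilibrium is guaranteed. If in addition no pool exceeds a small share $\alpha$ of the power, the best polynomial-time factor is $1+\Theta(\alpha)$ unless P = NP. The hard instances use rates equal or close to 1. The conjecture for a single common rate is not decided here.

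## 1 Introduction

Bitcoin [8] pays miners for solving proof-of-work puzzles. An individual miner succeeds very rarely, so miners join pools. A pool estimates each member's power from the partial solutions that the member submits, and divides its income accordingly.

This rule invites an attack. A pool can register some of its miners with a rival and tell them to discard their full solutions. Eyal [5] showed that this can be profitable, and named the resulting game the miner's dilemma. Alkalay-Houlihan and Shah [1] measured the wasted power by the pure price of anarchy (PPoA).

Wang and Chen [11] observed that an infiltrator has a private reason to submit full solutions after all, and let a fraction $p$ of infiltrators do so. For two pools they obtained a unique pure equilibrium, a procedure that computes it, and the bound $\mathrm{PPoA}\le2$. Their experiments on three pools estimate PPoA from the single equilibrium that best responses reach. On this evidence they conjectured uniqueness and the same bound for all $N$.

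Their reasons for betrayal are the miners' moral thresholds and the extra reward paid by the victim. The first can vary with the attacking pool and the second with the attacked pool. We ask how much of the theory can be extended when the rate varies accordingly.

Unequal rates create a feedback. Infiltrators who mostly betray make their host larger, and a larger pool attacks more. An attack by more loyal infiltrators, in turn, drives the mostly betraying ones out of its victim. One pool can therefore switch off another pool's aggression. Our contributions are the following.

1. For every $N\ge3$ and $p\in[0,1)$, we give a game with at least $2^{N-1}-1$ strict equilibria. All pools but one have rate $p$. The remaining pool has most of the power and a rate close to 1. (Theorem 5.3)
2. With rates that depend on attacker and victim, $\mathrm{PPoA}-1$ is NP-hard to approximate within any constant factor. It remains NP-hard within $1+\frac1{4k}$ when no pool exceeds a share $1/k$, for each $k\ge2$. The instances have pure equilibria, and their rates are equal or close to 1. (Theorem 7.1)
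3. This dependence on pool size is optimal up to a constant. If no pool exceeds a small share $\alpha$, an explicit formula gives the waste of every pure equilibrium within a factor $1+O(\alpha)$, for arbitrary rates. (Theorem 7.2)

Section 3 defines the game, and Section 4 derives an exact formula for the gain from a deviation. Section 5 constructs the multiple equilibria. Section 6 builds Boolean gates out of pools, and Section 7 draws the consequences for PPoA.

## 2 Related Work

Rosenfeld [10] described block withholding, and Luu et al. [7] showed that an attacker can profit from it. Eyal [5] defined the game among pools and analyzed two pools as well as any number of identical pools. Alkalay-Houlihan and Shah [1] proved existence of a pure equilibrium and $\mathrm{PPoA}\le3$ for two pools. Wang and Chen [11], the closest work to ours, introduced the betrayal assumption used here and proved uniqueness and the tight bound for two pools.

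Other work changes the payout rule. Chen et al. [2] showed that a sufficient bonus for the finder of a block makes honest mining an equilibrium for any number of pools. Doger and Ulukus [4] compared withholding attacks across deployed payout schemes. We know of no earlier examples of multiple strict equilibria, or hardness results, for the miner's dilemma.

Hardness of optimizing over equilibria goes back to Gilboa and Zemel [6] and Conitzer and Sandholm [3]. Our reduction uses nodes that are active exactly when no predecessor is active, with a two-cycle for each variable. Papadimitriou and Peng [9] used this logic for public goods games on directed networks. What is new here is its realization by the reward functions of mining pools. The random walk of Section 4 is a probabilistic reading of Eyal's revenue iteration [5].

## 3 Model

There are $N$ pools with powers $m_i>0$. Power $t\ge0$ mines outside the game. We write $M=\sum_i m_i$ and normalize $M+t=1$. Pool $i$ sends power $x_{ij}\ge0$ into each pool $j\ne i$, subject to $\sum_jx_{ij}\le m_i$. We set $x_{ii}=0$.

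### 3.1 Betrayal Assumption

A fraction $p_{ij}\in[0,1]$ of the power $x_{ij}$ betrays pool $i$ and submits full solutions to $j$. The other fraction $q_{ij}=1-p_{ij}$ withholds them. The model of [11] is the case $p_{ij}\equiv p$. We call the rates *pool-specific* if $p_{ij}$ depends only on $i$.

The *waste* is $W=\sum_{i,j}q_{ij}x_{ij}$, and the effective power of the system is $D=1-W$. If $D=0$, nobody is paid and any pool gains by mining. We therefore assume $D>0$.

### 3.2 Reward Functions

Pool $j$ has registered power $S_j=m_j+\sum_ix_{ij}$. Its direct reward $R_j$ and average reward $r_j$ satisfy

$$R_j=\frac{m_j-\sum_lx_{jl}+\sum_ip_{ij}x_{ij}}{D},\qquad S_jr_j=R_j+\sum_lx_{jl}r_l. \tag{1}$$

Pool $j$ maximizes $r_j$. "Equilibrium" always means pure Nash equilibrium. An equilibrium is *strict* if each pool's strategy is its only best response. If equilibria exist and $W^*$ is the supremum of their wastes, then as in [1, 11]

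$$\mathrm{PPoA}=\frac{M}{M-W^*}.$$

Write (1) as $Ar=R$, where $(Ay)_j=S_jy_j-\sum_lx_{jl}y_l$. The matrix $A$ has nonpositive off-diagonal entries and column sums $m_l>0$. Hence $A^{-1}$ exists and is nonnegative.

Define the *loss* $u_j=1-Dr_j$ and the *shares* $a_{ij}=x_{ij}/S_j$. Then $(Au)_j=\sum_iq_{ij}x_{ij}$, that is,

$$u_j=\sum_iq_{ij}a_{ij}+f_j,\qquad f_j=\frac1{S_j}\sum_lx_{jl}u_l. \tag{2}$$

Consequently

$$W=\sum_jm_ju_j=\sum_jS_j(u_j-f_j). \tag{3}$$

With $q_{\max}=\max q_{ij}$, both $Au$ and $A(q_{\max}\mathbf 1-u)$ are nonnegative, so $0\le u_j\le q_{\max}$. By (2), $u_j>0$ whenever some $i$ with $q_{ij}>0$ infiltrates $j$, or $j$ infiltrates a pool of positive loss.

## 4 Conditions for Nash Equilibrium

Follow a coin through the payouts. From pool $j$ it moves to pool $l$ with probability $a_{lj}$, and it stops with probability $m_j/S_j$. Let $h_{ij}$ be the probability that a coin starting at $j$ visits $i$. Then $h_{ii}=1$, and for $j\ne i$,

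$$h_{ij}=a_{ij}+e_{ij}\le1-\frac{m_j}{S_j},\qquad e_{ij}=\sum_{l\ne i}h_{il}a_{lj}. \tag{4}$$

Put $\mu_i=S_i-\sum_lh_{il}x_{li}\in[m_i,S_i]$. By (4), $\sum_jh_{ij}(Ay)_j=\mu_iy_i$ for every vector $y$. The fraction of all coins that visit pool $i$ is therefore

$$\pi_i:=\mu_ir_i=\sum_jh_{ij}R_j\le1-t. \tag{5}$$

Finally, define

$$\Phi_{ij}=q_{ij}(\pi_i-h_{ij})-(1-h_{ij})u_j=(1-h_{ij})(q_{ij}-u_j)-q_{ij}(1-\pi_i). \tag{6}$$

**Lemma 4.1.** *Let $x'$ differ from $x$ only in the strategy of pool $i$, and use primes for quantities at $x'$. Put $\Delta_j=x'_{ij}-x_{ij}$ and $\delta=u'-u$. Then*

$$S'_j\delta_j=\Delta_j(q_{ij}-u_j)+\sum_lx_{jl}\delta_l\qquad(j\ne i), \tag{7}$$

$$S_i\delta_i=\sum_j\big(\Delta_ju_j+x'_{ij}\delta_j\big), \tag{8}$$

$$\mu_iD'(r_i'-r_i)=\sum_j\Delta_j\Phi_{ij}-Q,\qquad Q:=\sum_j(1-h_{ij})\Delta_j\delta_j. \tag{9}$$

*Proof of Lemma 4.1.* Subtracting the linear systems for $u$ and $u'$ gives (7) and (8). These say that $(A\delta)_j=\Delta_j(q_{ij}-u'_j)$ for $j\ne i$ and $(A\delta)_i=\sum_j\Delta_ju_j'$. Hence

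$$\mu_i\delta_i=\sum_j\Delta_j\big[h_{ij}q_{ij}+(1-h_{ij})u'_j\big].$$

Substituting into $D'(r'_i-r_i)=r_i\sum_jq_{ij}\Delta_j-\delta_i$ gives (9). ∎

We will also use (7) in the form

$$S'_j(q_{ij}-u'_j)=S_j(q_{ij}-u_j)-\sum_lx_{jl}\delta_l. \tag{10}$$

By (9), $\partial r_i/\partial x_{ij}=\Phi_{ij}/(\mu_iD)$. Call pool $i$ *stationary* if $\Phi_{ij}\le0$ for all $j$, with equality when $x_{ij}>0$. A profile is stationary if every pool is. For a stationary pool, (9) shows that **every deviation with $Q>0$ is strictly harmful**. This is how we verify equilibria against large deviations.

**Lemma 4.2.**

*(a) Suppose pool $i$ is stationary or plays a best response, and $x_{ij}>0$. Then $u_j\le q_{ij}\pi_i$. If also $u_j>0$, then $q_{ij}>0$ and $a_{ij}\le h_{ij}<\pi_i$.*

*(b) Suppose pool $i$ plays a best response and $\sum_{j:u_j>0}x_{ij}<m_i$. Then $i$ is stationary, and $u_j>0$ for every $j$ with $q_{ij}>0$.*

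*Proof of Lemma 4.2.* In (a) we have $\Phi_{ij}\ge0$, so

$$(1-h_{ij})u_j\le q_{ij}(\pi_i-h_{ij})\le q_{ij}\pi_i(1-h_{ij}).$$

Both claims follow.

For (b), note that $x_{ij}>0$ and $u_j=0$ force $q_{ij}=0$, hence $\Phi_{ij}=0$. So some of $i$'s power is either mining or placed where $\Phi_{ij}=0$. Moving it to a pool $l$ with $\Phi_{il}>0$ would be profitable. Thus $i$ is stationary.

Now withdraw $i$ from all pools of loss zero. The vector $u$ still solves (2) and $W$ is unchanged, so the new strategy is also a best response. It mines with positive power, so it is stationary and has $\pi_i>0$. In the new profile, let $j\ne i$ maximize $h_{ij}$. If $x_{ij}>0$, then $h_{ij}<\pi_i$ by (a). Otherwise (4) gives $h_{ij}\le(1-m_j/S_j)h_{ij}$, so $h_{ij}=0$. Hence $h_{il}<\pi_i$ for all $l\neq i$. A pool $l$ with $u_l=0$ and $q_{il}>0$ would then have $\Phi_{il}>0$, a contradiction. ∎

## 5 Non-uniqueness of Nash Equilibrium

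Fix $n\ge2$ and $p\in[0,1)$, and put $q=1-p$ and $\kappa=n/(n+1)$. For a small $\eta>0$ let $\varepsilon=\eta^2$. Consider the following game with $t=\eta$.

- Pools $1,\dots,n$ have power $\varepsilon$ and betrayal rate $p$.
- Pool $0$ has power $1-\eta-n\varepsilon$ and betrayal rate $1-q_0$, where $q_0=\kappa q\varepsilon$.

Implied constants in this section depend only on $n$ and $p$. We first find stationary profiles, and then show that they are equilibria.

**Lemma 5.1.** *Let $\eta$ be sufficiently small. For every nonempty $T\subseteq\{1,\dots,n\}$ there is a stationary profile in which pool $0$ infiltrates exactly the pools in $T$. For $i,j\ge1$ it satisfies $x_{0j}=O(\varepsilon)$ and $x_{ij}=O(\varepsilon^2)$. All losses are $O(\varepsilon)$, and $u_j-q_0=\Omega(\varepsilon)$ for $j\notin T\cup\{0\}$.*

*Proof of Lemma 5.1.* For $i,j\ge1$ write

$$x_{0j}=\varepsilon(s_j-1),\qquad x_{i0}=\varepsilon b_i,\qquad x_{ij}=\varepsilon^2z_{ij}.$$

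Put $B=\sum_ib_i$ and $U=u/(q\varepsilon)$. Equation (2) becomes

$$S_0U_0=B+\varepsilon\sum_j(s_j-1)U_j,$$

$$\Big(s_j+\varepsilon\sum_iz_{ij}\Big)U_j=\kappa(s_j-1)+\sum_iz_{ij}+b_jU_0+\varepsilon\sum_lz_{jl}U_l.$$

At $\eta=0$ this system is triangular with positive diagonal. So $U$ extends smoothly in $(\eta,s,b,z)$ to $\eta=0$, where

$$U_0=B,\qquad s_jU_j=\kappa(s_j-1)+\sum_iz_{ij}+b_jB.$$

The same argument applies to (4). Together with (5), it gives smooth extensions with the following values at $\eta=0$:

$$\frac{h_{i0}}\varepsilon=b_i,\quad\frac{h_{ij}}\varepsilon=\frac{z_{ij}+(s_j-1)b_i}{s_j},\quad\frac{\pi_i}\varepsilon=s_i,\quad h_{0j}=1-\frac1{s_j},\quad\pi_0=1.$$

Hence the functions $\Phi/(q\varepsilon)$ are smooth too, and at $\eta=0$

$$\frac{\Phi_{i0}}{q\varepsilon}=s_i-b_i-B,\qquad\frac{\Phi_{ij}}{q\varepsilon}=s_i-\frac{z_{ij}+(s_j-1)b_i}{s_j}-U_j,\qquad\frac{\Phi_{0j}}{q\varepsilon}=\frac{\kappa-U_j}{s_j}.$$

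Set $s_j=1$ for $j\notin T$. We require the first two families to vanish, and the third to vanish for $j\in T$. We solve these equations at $\eta=0$.

Let $J$ denote an all-ones matrix. The first family is linear in $b$. For each $j$, the second is linear in $(z_{ij})_i$. In both cases the matrix is a nonzero multiple of $I+J$, hence invertible. Solving gives

$$B=\frac{\sum_is_i}{n+1},\qquad b_i=s_i-B,\qquad z_{ij}=s_j(B-U_j)+b_i.$$

Substituting into the formula for $U_j$ gives two equivalent identities:

$$ns_j(U_j-\kappa)=G(s_j,B):=(B-\kappa)\big(1+(n-1)s_j\big)-(1-B)(s_j-B), \tag{11}$$

$$ns_j(B-U_j)=(B-\kappa)(s_j-1)+(1-B)b_j. \tag{12}$$

Let $k=|T|$ and take $s_j=1+y$ for $j\in T$. Then $B=\kappa+ky/(n+1)$, and $(n+1)^2G(1+y,B)$ equals

$$P(y)=(n+1)ky\big(n+(n-1)y\big)-(1-ky)\big(1+(n+1-k)y\big).$$

This is a convex quadratic with $P(0)=-1$ and $P(1/k)>0$. It has a root $y\in(0,1/k)$ with $P'(y)>0$. At this root $\kappa<B<1$ and $0<b_i<1$. By (12), all $z_{ij}$ are positive.

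The affine function $G(\cdot,B)$ is positive at $B$ and zero at $1+y$. Thus $\partial_sG<0$ and $G(1,B)>0$. By (11), $U_j>\kappa$ for every small pool $j\notin T$.

After eliminating $b$ and $z$, the remaining equations are $G(s_j,B)=0$ for $j\in T$. Their Jacobian is $\partial_sG\cdot I+\frac{\partial_BG}{n+1}J$. Each eigenvalue equals $\partial_sG$ or $P'(y)/(n+1)^2$, so none is zero.

The implicit function theorem now gives a nearby solution for all small $\eta>0$. The strict inequalities persist. The profile is therefore feasible, has $\Phi_{0j}<0$ for $j\notin T$, and has all the stated properties. ∎

**Lemma 5.2.** *For sufficiently small $\eta$, the profiles of Lemma 5.1 are strict equilibria.*

*Proof of Lemma 5.2.* Since $D\ge t>0$, rewards are continuous and best responses exist. Replace one pool's strategy by a best response, obtaining $x'$. It suffices to prove that $Q>0$ whenever $\Delta\ne0$. Let $E=\max_{j\ge1}|\delta_j|$.

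*A pool $i\ge1$ deviates.* Here $W'=O(\varepsilon)$, so $\pi'_i\le S_i/D'=O(\varepsilon)$. For $j\ge1$, Lemma 4.2(a) gives $a'_{ij}=O(\varepsilon)$, and hence $x'_{ij}=O(\varepsilon^2)$. Put $\xi_0=|\Delta_0|/\varepsilon$ and $\xi=\max_{j\ge1}|\Delta_j|/\varepsilon^2$. Equations (7) and (8) give

$$\delta_0=\frac{\Delta_0(q-u_0)}{S'_0}+O(\varepsilon E),\qquad\delta_j=\frac{\Delta_j(q-u_j)}{S'_j}+O(|\delta_0|+\varepsilon E)\quad(j\ne0,i),$$

$$\delta_i=O(\varepsilon\xi_0+\varepsilon^2\xi+|\delta_0|+\varepsilon E).$$

Therefore $E=O(\varepsilon\xi_0+\varepsilon\xi)$ and $\delta_0=O(\varepsilon\xi_0+\varepsilon^2\xi)$. For some constant $c>0$,

$$Q\ge c(\varepsilon^2\xi_0^2+\varepsilon^3\xi^2)-O(\varepsilon^3\xi_0^2+\varepsilon^3\xi_0\xi+\varepsilon^4\xi^2).$$

This is positive for $\Delta\neq0$, because $2\varepsilon^3\xi_0\xi\le\eta(\varepsilon^2\xi_0^2+\varepsilon^3\xi^2)$.

*Pool $0$ deviates.* By (2), $\delta_0\ge-f_0=-O(\varepsilon^2)$. Also $\delta_l\ge-u_l=-O(\varepsilon)$ for $l\ge1$. So (10) gives

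$$S'_j(q_0-u'_j)\le S_j(q_0-u_j)+O(\varepsilon^3). \tag{13}$$

If $x'_{0j}>0$, then $q_0-u'_j\ge q_0\eta$ by Lemma 4.2(a) and (5). For $j\notin T$ the right side of (13) is negative, so $\Delta_j=0$.

For $j\in T$, the equation $\Phi_{0j}=0$ and the estimate $\pi_0=1-\eta+O(\varepsilon)$ give $q_0-u_j=\Theta(\varepsilon\eta)$. Then (13) forces $S'_j=O(\varepsilon)$.

Put $\xi=\max_j|\Delta_j|/\varepsilon$. Now (7) and (8) give

$$\delta_0=O(\varepsilon^2\xi+\varepsilon E),\qquad\delta_j=\frac{\Delta_j(q_0-u_j)}{S_j'}+O(|\delta_0|+\varepsilon E).$$

Thus $E=O(\varepsilon\eta\xi)$, and the last error term is $O(\varepsilon^2\xi)$. Hence $Q\ge c\varepsilon^2\eta\xi^2-O(\varepsilon^3\xi^2)$, which is positive for $\Delta\ne0$. ∎

The two lemmas, with $n=N-1$, give our first theorem.

**Theorem 5.3.** *For every $N\ge3$ and $p\in[0,1)$, there is an $N$-pool game with pool-specific rates that has at least $2^{N-1}-1$ strict pure Nash equilibria. In this game $N-1$ identical small pools have rate $p$, and one dominant pool has a rate close to 1.*

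For example, let $N=3$ and $\eta\to0$. The large pool may enlarge both small pools by the fraction $(\sqrt{201}-13)/16\approx7.4\%$. It may instead enlarge either one by $(\sqrt{45}-5)/10\approx17.1\%$ and leave the other alone.

## 6 Nash Equilibria of a Circuit Game

We now turn a Boolean formula into a game. Symbols introduced in Section 5 are free again.

### 6.1 Construction

Fix an integer $k\ge1$ and a rational $\alpha\in(0,1)$ with

$$k\alpha\le1<k\alpha(1+\alpha).$$

For $0\le\pi<1$ and $v\ge0$, let $\psi(\pi,v)=(\pi-v)/(1-v)$ if $v\le\pi$, and $\psi(\pi,v)=0$ otherwise. This function is nonincreasing in $v$. It is Lipschitz in both arguments when $\pi$ stays away from 1.

Let $v_0\in(0,\alpha)$ solve $v=k\psi(\alpha,v)$, and put

$$H=\frac1{1-v_0},\qquad\Lambda(v)=\frac1{1-k\psi(\alpha,\max\{v,v_0\})}.$$

The function $\Lambda$ is Lipschitz. It equals $H$ up to $v_0$, decreases strictly on $[v_0,\alpha]$, and equals 1 afterwards.

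Let $c_0=\alpha/(1+\alpha)$. Since $k\psi(\alpha,c_0)=k\alpha^2>c_0$, we have $c_0<v_0$. Hence $H>1+\alpha$ and $c_0H>\alpha$. So there is a unique $z\in(1,H)$ with $\Lambda(c_0z)=z$, and $c_0z\in(v_0,\alpha)$. Choose rationals $c_-<c_0<c_+$ close enough to $c_0$ that

$$c_+<v_0,\qquad c_-H>\alpha,\qquad\Lambda(c_+z)<z<\Lambda(c_-z). \tag{14}$$

Three more constants are chosen in this order: a large integer $c_{\rm out}\ge2$, a sufficiently large integer $K$, and a sufficiently small rational $\gamma>0$. Implied constants may depend on everything chosen before $\gamma$. **No constant depends on the formula.**

**Gates.** Let $\varphi$ be a 3-CNF formula. By repeating clauses, assume that it has $2^d$ clauses, with $d\ge1$. Each gate $g$ below has a constant $c_g$ and at most three inputs.

- Each variable has two literal gates with constant $c_+$. Each is the input of the other.
- Each clause has a gate with constant $c_-$, whose inputs are its literals.
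- The clause gates are the leaves of a complete binary tree directed toward the root. Each internal node is a gate with constant $c_+$. Each edge between two internal nodes is subdivided by a gate with constant $c_-$.
- An output gate with constant $c_{\rm out}$ has the root as its input.
- One further gate, with constant $c_+$, is isolated.

The *level* of a gate is its distance to the output gate. The isolated gate has level 1, and all literal gates have level $2d+1$. Level $s$ contains at most $6\cdot2^{s/2}$ gates.

**Pools.** A gate of level $s$ consists of $K$ *small* pools of power $\gamma2^{-s}$. The total power of the small pools is $\varepsilon=O(\gamma)$. There are also $k$ *large* pools of power $\alpha(1-\varepsilon)$, and $t=(1-k\alpha)(1-\varepsilon)$.

Write $i\to j$ if the gate of $i$ is an input of the gate of $j$. In that case $m_j\le2m_i$. Each $j$ has at most $3K$ such predecessors.

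**Rates.** For a small pool $j$ in gate $g$, put $\kappa_j=\gamma m_j$ and

$$q_{bj}=\kappa_j\quad(b\text{ large}),\qquad q_{ij}=c_g\kappa_j/m_i\quad(i\to j).$$

All other $q_{ij}$ are zero. Since $q_{\max}=O(\gamma)$, every profile has $r_i=1+O(\gamma)$ for all $i$. The game can be written down in polynomial time.

### 6.2 Regular Profiles

The signal carried by a small pool is its *inflation*

$$L_j=\frac{S_j}{m_j}=\frac1{1-\sum_ia_{ij}}.$$

Let $\Gamma=2/(1-\alpha)$, so that $\Gamma>2H$. Call a profile *regular* if

- $x_{ij}=0$ whenever $q_{ij}=0$;
- $L_j\le\Gamma$ for every small pool $j$;
- $a_{ij}\le2\Gamma m_i$ whenever $i\to j$.

These conditions make each pool use only an $O(\gamma)$ fraction of its power, so they imply feasibility. In the coordinates $a_{ij}$, the regular profiles form a compact convex set.

**Lemma 6.1.** *In a regular profile, for every large pool $b$ and distinct small pools $i,j$,*

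$$\pi_b=\alpha+O(\gamma),\qquad\pi_i=m_i(L_i+O(\gamma)),\qquad e_{bj}=O(\gamma),\qquad e_{ij}=O(\gamma m_i),$$

$$u_j=O(\kappa_j),\qquad f_j=O(\gamma\kappa_j).$$

*Proof of Lemma 6.1.* Large pools are not infiltrated. So $\mu_b=m_b$, and a coin stops when it reaches a large pool. The small infiltrators of $j$ have total share at most $2\Gamma\varepsilon$. Hence $e_{bj}=O(\gamma)$ and $e_{ij}\le O(\gamma)\max_{l\ne i}h_{il}$. By (4), this maximum is $O(m_i)$. This gives the bound on $e_{ij}$, and also $\mu_i=S_i(1-O(m_i))$.

Let $V$ be the maximum of $u_j/\kappa_j$ over small pools. We have $\sum_iq_{ij}a_{ij}=O(\kappa_j)$. For $j\to l$ we have $x_{jl}=O(m_jm_l)$ and $\kappa_l\le2\kappa_j$, so $f_j\le O(\gamma)V\kappa_j$. Now (2) gives $V\le O(1)+O(\gamma)V$, and hence $V=O(1)$. ∎

**Lemma 6.2.** *Every equilibrium is regular and stationary.*

*Proof of Lemma 6.2.* Suppose a large pool $b$ infiltrates a small pool $j$. Then $u_j>0$ and $u_b>0$. By Lemma 4.2(a) nobody infiltrates $b$, so $\pi_b=\alpha+O(\gamma)$. Moreover,

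$$\kappa_j\sum_{b'\text{ large}}a_{b'j}\le u_j\le\kappa_j\pi_b.$$

Thus the large pools hold a total share of at most $\alpha+O(\gamma)$ in any small pool. Every small pool $i$ then has $S_i\le(\alpha+O(\gamma))S_i+\varepsilon$, so $\pi_i=O(\gamma)$.

Let $j$ be a small pool with $u_j>0$. By Lemma 4.2(a), it has at most $3K$ small infiltrators, each with share $O(\gamma)$. Hence $L_j\le\Gamma$.

A large pool therefore spends only $O(\gamma)$ on pools of positive loss. By Lemma 4.2(b), it is stationary, and *every* small pool has positive loss. So $L_j\le\Gamma$ for all small $j$, and only pools with $q_{ij}>0$ infiltrate $j$. For $i\to j$ we get $a_{ij}\le\pi_i\le2\Gamma m_i$. Lemma 4.2(b) now shows that the small pools are stationary as well.

It remains to show that no large pool $b$ is infiltrated. By the first paragraph, it suffices to show that $b$ infiltrates a small pool. Suppose it does not, and let $j$ belong to the isolated gate. Then $f_j=0$. The infiltrators of $j$ are other large pools, which are not themselves infiltrated, so $h_{bj}=0$.

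From $\Phi_{bj}\le0$ we get $u_j/\kappa_j\ge\pi_b\ge\alpha-O(\gamma)$. Each infiltrator $b'$ has $\Phi_{b'j}=0$, so $a_{b'j}\le\psi(\pi_{b'},u_j/\kappa_j)=O(\gamma)$. Then (2) gives $u_j/\kappa_j=O(\gamma)$, a contradiction. ∎

### 6.3 Stationary Profiles

Given a regular profile, define new shares $\hat a$ as follows. For each small pool $j$ and all $i$ with $q_{ij}>0$, let

$$\hat a_{ij}=\big(\psi(\pi_i,\hat u_j/q_{ij})-e_{ij}\big)_+,\qquad\hat u_j=f_j+\sum_iq_{ij}\hat a_{ij}, \tag{15}$$

where $y_+=\max\{y,0\}$. All other shares are zero. The second equation sets $\hat u_j$ equal to a continuous, nonnegative, nonincreasing function of itself. It therefore has a unique solution, which depends continuously on the profile.

For a gate $g$, let $v_g\ge v_0$ be the unique solution of

$$v=k\psi(\alpha,v)+\sum_i(c_gL_i-v)_+, \tag{16}$$

where $i$ ranges over the pools in the input gates of $g$.

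**Lemma 6.3.** *Consider a regular profile.*

*(a) It is stationary if and only if $\hat a=a$. In that case $\hat u_j=u_j$.*

*(b) The shares $\hat a$ define a regular profile. For $j\in g$, we have $\hat u_j/\kappa_j=v_g+O(\gamma)$, and the new inflation is $\hat L_j=\Lambda(v_g)+O(\gamma)$.*

*(c) Suppose each input $g'$ of $g$ has a value $\ell_{g'}\in[1,H]$ with $|L_i-\ell_{g'}|\le1/K$ for all $i\in g'$. Let $\ell$ be the largest of these values, or $0$ if $g$ has no input. Then*

$$\max\Big\{v_0,\ c_g\ell-\frac{c_g(H+1)}K\Big\}\le v_g\le\max\Big\{v_0,\ c_g\ell+\frac{c_g}K\Big\}. \tag{17}$$

*Proof of Lemma 6.3.* (a) Pairs with $q_{ij}=0$ satisfy the stationarity condition automatically. Otherwise put $v=u_j/q_{ij}$. If $v>\pi_i$, then $\Phi_{ij}<0$ by (6). If $v\le\pi_i$, then

$$\Phi_{ij}=q_{ij}(1-v)\big(\psi(\pi_i,v)-e_{ij}-a_{ij}\big).$$

In both cases the condition is equivalent to $a_{ij}=(\psi(\pi_i,v)-e_{ij})_+$. Comparing (2) with (15) proves (a).

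(b) Put $v=\hat u_j/\kappa_j$. By Lemma 6.1, a large pool has $\hat a_{bj}=\psi(\alpha,v)+O(\gamma)$. For small $\pi$, we have $\psi(\pi,y)=(\pi-y)_++O(\pi^2)$ uniformly in $y\ge0$. So for $i\to j$,

$$q_{ij}\hat a_{ij}/\kappa_j=(c_gL_i-v)_++O(\gamma).$$

There are at most $k+3K$ terms, and $f_j/\kappa_j=O(\gamma)$. Thus $v$ satisfies (16) up to $O(\gamma)$. The right side of (16) is nonincreasing, so $v=v_g+O(\gamma)$.

It follows that $\sum_i\hat a_{ij}=k\psi(\alpha,v_g)+O(\gamma)$, which gives $\hat L_j=\Lambda(v_g)+O(\gamma)\le\Gamma$. Finally, $\hat a_{ij}\le\pi_i\le2\Gamma m_i$ for $i\to j$.

(c) At the stated upper bound, the sum in (16) vanishes and $k\psi(\alpha,v)\le v$. This proves the upper bound. If $g$ has an input, the $K$ pools of a maximizing input give $v_g\ge K\big(c_g(\ell-1/K)-v_g\big)$. Rearranging gives the lower bound. ∎

**Lemma 6.4.** *Every regular stationary profile is a strict equilibrium.*

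*Proof of Lemma 6.4.* Replace the strategy of pool $i$ by a best response, obtaining $x'$. We show that $Q>0$ if $\Delta\neq0$.

*Step 1: the deviation is bounded.* By Lemmas 6.1 and 6.3, every small pool has $u_j>f_j$, so it is infiltrated in $x$. Every large pool holds a share $\psi(\alpha,v_0)+O(\gamma)>0$ in each pool of the isolated gate. Hence every $j\ne i$ with $q_{ij}=0$ still has $u'_j>0$. By Lemma 4.2(a), $x'_{ij}=0$ for such $j$.

For the other pools, the same lemma gives $a'_{ij}\le\pi_i'$. This is at most $\alpha+O(\gamma)$ if $i$ is large, and $O(m_i)$ if $i$ is small. So $S'_j=\Theta(m_j)$ for all small $j$. If $i$ is small, also $x'_{ij}=O(m_im_j)$.

*Step 2: if $\Delta_j\ne0$, then $q_{ij}-u_j\ge q_{ij}/\Gamma$.* When $x_{ij}>0$, this follows from Lemma 4.2(a) at $x$. Otherwise $x'_{ij}>0$ and $S'_j\ge S_j$. Using $\delta_l\ge-u_l$ in (10), and Lemma 4.2(a) at $x'$, we get

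$$q_{ij}-u_j\ge q_{ij}(1-\pi_i')-f_j\ge q_{ij}(1-\alpha-O(\gamma)).$$

*Step 3: indirect effects are small.* Put $\zeta_j=\Delta_j(q_{ij}-u_j)/S'_j$ for $j\neq i$, and $\zeta_i=0$. Let $\|\cdot\|$ be the Euclidean norm over the small pools.

For $j\to l$ we have $x_{jl}/S'_j=O(m_l)=O(\sqrt{m_jm_l})$. The matrix $(\sqrt{m_jm_l})$ has operator norm $\varepsilon$. By (7), the coordinates of $\delta-\zeta$ other than $i$ therefore have norm $O(\gamma)\|\delta\|$.

If $i$ is small, Step 2 and Lemma 6.1 give $|\Delta_j|u_j=O(m_im_j)|\zeta_j|$. Then (8) gives

$$|\delta_i|\le O(1)\sum_{j\text{ small}}m_j(|\zeta_j|+|\delta_j|)\le O(\gamma)(\|\zeta\|+\|\delta\|).$$

Whether $i$ is small or large, we conclude that $\|\delta-\zeta\|=O(\gamma)\|\zeta\|$.

*Step 4: the sign of $Q$.* We have

$$Q=\sum_{j:\Delta_j\ne0}\omega_j\zeta_j\delta_j,\qquad\omega_j=\frac{(1-h_{ij})S'_j}{q_{ij}-u_j}.$$

By (4), $1-h_{ij}\ge1/\Gamma$, so $\omega_j=\Theta(m_j/q_{ij})$. The ratio $m_j/q_{ij}$ is $1/\gamma$ if $i$ is large, and $\Theta(m_i/\gamma)$ if $i$ is small. So the weights $\omega_j$ are within a constant factor of one another. If $\Delta\neq0$, then

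$$Q\ge\big(\min\omega_j-O(\gamma)\max\omega_j\big)\|\zeta\|^2>0.\qquad∎$$

### 6.4 Waste in Equilibrium

**Lemma 6.5.** *For every $\theta>0$, the constants can be chosen so that the following hold for all $\varphi$, with $w=c_{\rm out}K\gamma^3$.*

*(a) Each truth assignment yields a strict equilibrium. Its waste satisfies $|W/w-H|\le\theta$ if the assignment satisfies $\varphi$, and $|W/w-1|\le\theta$ otherwise.*

*(b) If $\varphi$ is unsatisfiable, every equilibrium has $W/w\le z+\theta$.*

*Proof of Lemma 6.5.* Consider any equilibrium, and put $\ell_g=\Lambda(v_g)$. By Lemmas 6.2 and 6.3, $|L_j-\ell_g|\le1/K$ for $j\in g$. So (17) applies to every gate. By (3),

$$W=\gamma\sum_g\sum_{j\in g}m_j^2\big(\ell_gv_g+O(\gamma)\big).$$

For the output gate, (17) gives $|v_g/c_{\rm out}-\ell_{\rm root}|\le(H+1)/K$. In particular $v_g>\alpha$ and $\ell_g=1$. All other gates have $\ell_gv_g\le2H^2$, and their pools satisfy

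$$\sum m_j^2\le K\gamma^2\sum_{s\ge1}6\cdot2^{s/2}4^{-s}\le4K\gamma^2.$$

For a suitable choice of constants, therefore,

$$\Big|\frac Ww-\ell_{\rm root}\Big|\le\frac{8H^2}{c_{\rm out}}+\frac{H+1}K+O(\gamma)\le\theta. \tag{18}$$

(a) Give true literals the target value $H$. Give false literals and the output gate the target 1. Give every other gate the target $H$ if none of its inputs has target $H$, and the target 1 otherwise. The literal gates obey this rule too. The root has target $H$ exactly when the assignment satisfies $\varphi$.

Let $\mathcal C$ be the set of regular profiles in which every $L_j$ is within $1/K$ of its gate's target. In the share coordinates, $\mathcal C$ is nonempty, compact and convex. For a profile in $\mathcal C$ and large $K$, (14) and (17) give $v_g=v_0$ at gates with target $H$, and $v_g>\alpha$ at gates with target 1. So $\Lambda(v_g)$ equals the target exactly.

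By Lemma 6.3(b), the continuous map $a\mapsto\hat a$ sends $\mathcal C$ into itself. Brouwer's theorem gives a fixed point. It is a strict equilibrium by Lemmas 6.3(a) and 6.4, and (18) gives its waste.

(b) In an equilibrium, call $g$ *high* if $\ell_g\ge z$, and *low* otherwise. Since $\Lambda$ is Lipschitz, (14) and (17) give two rules for large $K$:

- A gate with constant $c_+$ that has a high input is low.
- A gate with constant $c_-$ that has no high input is high.

Suppose the root is high. Applying the rules down the tree shows that every clause gate is low. Each clause then contains a high literal. Opposite literals cannot both be high, so $\varphi$ is satisfiable. Thus $\ell_{\rm root}<z$ for unsatisfiable $\varphi$, and (18) completes the proof. ∎

## 7 Pure Price of Anarchy

An algorithm *approximates a quantity within a factor $\rho$* if it returns an interval $[y,\rho y]$ containing that quantity. The input lists rational powers $m_i$ and rates $p_{ij}\in[0,1]$, and the game is promised to have an equilibrium. Note that $\mathrm{PPoA}-1=W^*/(M-W^*)$ is the worst-case ratio of wasted to effective pool power.

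### 7.1 Lower Bound

**Theorem 7.1.** *Let the betrayal rates depend on both attacker and victim.*

*(a) For every integer $k\ge2$, it is NP-hard to approximate $\mathrm{PPoA}-1$ within $1+\frac1{4k}$, even if $t=0$ and all $m_i\le1/k$. For these games, PPoA itself is NP-hard to approximate within some factor $\rho_k>1$.*

*(b) Without a bound on pool sizes, it is NP-hard to approximate $\mathrm{PPoA}-1$ within any constant factor $C$. Moreover, for every $C$ some game has two strict equilibria whose wastes differ by a factor greater than $C$.*

*Proof of Theorem 7.1.* By Lemma 6.5, every circuit game has an equilibrium. Satisfiable formulas give $W^*\ge(H-\theta)w$, and unsatisfiable ones give $W^*\le(z+\theta)w$. For small $\theta$, the corresponding values of $W/(M-W)$ differ by a factor of at least $(H-\theta)/(z+\theta)$. An approximation within any fixed factor below $H/z$ would therefore decide 3-SAT.

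(a) Take $\alpha=1/k$, so that $t=0$ and $c_0=1/(k+1)$. On $[v_0,\alpha]$ we have $\Lambda(v)=\frac{1-v}{(k-1)v}$. Thus $(k-1)z^2+z=k+1$. The left side is convex, with value $k$ and slope $2k-1$ at $z=1$. So $z\le\frac{2k}{2k-1}$. Since $H>1+1/k$,

$$\frac Hz>\frac{(k+1)(2k-1)}{2k^2}\ge1+\frac1{4k}.$$

Here $M=1$, and $w$ does not depend on the formula. The two thresholds for PPoA are thus distinct constants, which proves the second claim.

(b) Take $k=1$ and $\alpha$ close to 1. Then $H=(1-\alpha)^{-1/2}$ and $z<\alpha/c_0<2$, so $H/z$ is unbounded. For the last claim, apply Lemma 6.5(a) to a formula with both a satisfying and a falsifying assignment. ∎

### 7.2 Matching Upper Bound for Small Pools

For an arbitrary game, let $\bar u_j$ solve

$$\bar u_j=\sum_{i\ne j}(q_{ij}m_i-\bar u_j)_+,\qquad\text{and put}\qquad\bar W=\sum_jm_j\bar u_j.$$

This is the equilibrium equation of a linear Cournot market, with one market for each victim. It is solved by sorting the numbers $q_{ij}m_i$.

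**Theorem 7.2.** *There is an absolute constant $\alpha_0>0$ with the following property. If all $m_i\le\alpha\le\alpha_0$, then for arbitrary rates every pure Nash equilibrium has $W=(1\pm O(\alpha))\bar W$. The implied constant is absolute.*

*Proof of Theorem 7.2.* *Step 1: effective power.* By withdrawing all its infiltrators, pool $i$ earns at least $m_i/(S_i(D+\alpha))$. Summing (1) gives $\sum_im_ir_i=1-t/D$. Since $\sum_iS_i\le2M$, the Cauchy–Schwarz inequality gives

$$1\ge\frac{t+\sum_im_i^2/S_i}{D+\alpha}\ge\frac{t+M/2}{D+\alpha}\geq\frac1{2(D+\alpha)}.$$

So $D\ge1/3$ for $\alpha\le1/6$, and $\pi_i\le3S_i$.

*Step 2: shares are small.* Let $\mathcal P=\{j:u_j>0\}$. Every infiltrator $i$ of a pool $j\in\mathcal P$ lies in $\mathcal P$, and it has $q_{ij}\ge u_j/\pi_i$ by Lemma 4.2(a). So (2) gives

$$\sum_{i:x_{ij}>0}\frac{x_{ij}}{\pi_i}\le S_j\qquad(j\in\mathcal P). \tag{19}$$

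Since $\sum_i\pi_i\le6$, at most 12 pools have $\pi_i>1/2$. Hence (19) gives $2(S_j-13\alpha)\le S_j$, and so $\pi_j\le78\alpha$ for $j\in\mathcal P$. Applying (19) again gives $\sum_ia_{ij}\le78\alpha$. Thus $S_j=(1+O(\alpha))m_j$ on $\mathcal P$.

By Lemma 4.2(a), every infiltrated pool has $u_j\le78\alpha$. The other pools have $u_j=f_j\le78\alpha$. Therefore $W=O(\alpha)$ and $r_i=1\pm O(\alpha)$. It follows that $\pi_i\ge(1-O(\alpha))m_i$ for all $i$, and $\pi_i\le(1+O(\alpha))m_i$ for $i\in\mathcal P$.

*Step 3: all pools are stationary.* Let $j\in\mathcal P$ and $x_{ij}>0$. From $\Phi_{ij}\ge0$ and $u_j\ge q_{ij}a_{ij}$ we get

$$\pi_i\ge h_{ij}+(1-h_{ij})a_{ij}\ge a_{ij}(2-a_{ij}).$$

Hence $\sum_{j\in\mathcal P}x_{ij}\le(\frac12+O(\alpha))m_i<m_i$. By Lemma 4.2(b), all pools are stationary. Also, each $j\notin\mathcal P$ has $q_{ij}=0$ for all $i$, so $\bar u_j=0$.

*Step 4: comparison.* Let $j\in\mathcal P$ and $i\ne j$. By (4) and the bounds on shares, $\max_{l\in\mathcal P\setminus\{i\}}h_{il}=O(m_i)$, and so $e_{ij}=O(\alpha m_i)$.

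If $x_{ij}>0$, then $\Phi_{ij}=0$ and $u_j\le q_{ij}\pi_i$, so

$$q_{ij}a_{ij}=q_{ij}(\pi_i-e_{ij})+h_{ij}u_j-u_j=(1\pm O(\alpha))q_{ij}m_i-u_j.$$

If $x_{ij}=0$, then $\Phi_{ij}\le0$ gives $u_j\ge(1-O(\alpha))q_{ij}m_i$. In both cases, for suitable $\beta_\pm=1\pm O(\alpha)$,

$$(\beta_-q_{ij}m_i-u_j)_+\le q_{ij}a_{ij}\le(\beta_+q_{ij}m_i-u_j)_+.$$

Sum over $i$ and use (2). The equation defining $\bar u_j$ is monotone and homogeneous, so $u_j\ge\beta_-\bar u_j$ and $u_j-f_j\le\beta_+\bar u_j$. The first expression for $W$ in (3) now gives $W\ge\beta_-\bar W$. The second gives $W\le(1+O(\alpha))\bar W$. ∎

Since $\bar W\le\alpha M$, we obtain $\mathrm{PPoA}-1=(1\pm O(\alpha))\bar W/M$ whenever an equilibrium exists. Theorem 7.1(a) with $k=\lceil1/\alpha\rceil$ supplies the converse.

**Corollary 7.3.** *Fix $\alpha\le\alpha_0$. Consider games with arbitrary rates $p_{ij}$, all $m_i\le\alpha$, and at least one pure equilibrium. Then $\mathrm{PPoA}-1$ can be approximated in polynomial time within $1+O(\alpha)$, and it is NP-hard to approximate within $1+\alpha/8$.*

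## 8 Conclusion

With two pools and one betrayal rate, the miner's dilemma has a single equilibrium that is easy to compute [11]. We have shown that three pools and two rates already allow several strict equilibria. With rates that depend on attacker and victim, pools can simulate Boolean formulas, and the worst equilibrium becomes hard to approximate. Small pools limit this effect, and we have determined the order of the best approximation error in terms of the largest share.

Our constructions use rates close to 1, and the waste in them is small in absolute terms. They do not contradict the bound $\mathrm{PPoA}\le2$. They also do not decide Wang and Chen's conjecture for a common rate, although they show that a proof of its uniqueness claim cannot extend to all pool-specific rates. We leave open whether two pools with different rates can have several equilibria, and whether the hardness persists for pool-specific rates.

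## References

[1] C. Alkalay-Houlihan and N. Shah. The pure price of anarchy of pool block withholding attacks in Bitcoin mining. AAAI 2019.

[2] Z. Chen, B. Li, X. Shan, X. Sun, and J. Zhang. Discouraging pool block withholding attacks in Bitcoins. arXiv:2008.06923, 2020.

[3] V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior* 63, 2008.

[4] M. Doger and S. Ulukus. Power adjusting games under block-dependent pool payout schemes. arXiv:2610.40558, 2026.

[5] I. Eyal. The miner's dilemma. IEEE Symposium on Security and Privacy, 2015.

[6] I. Gilboa and E. Zemel. Nash and correlated equilibria: Some complexity considerations. *Games and Economic Behavior* 1, 1989.

[7] L. Luu, R. Saha, I. Parameshwaran, P. Saxena, and A. Hobor. On power splitting games in distributed computation: The case of Bitcoin pooled mining. IEEE CSF 2015.

[8] S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.

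[9] C. Papadimitriou and B. Peng. Public goods games in directed networks. ACM EC 2021.

[10] M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.

[11] Q. Wang and Y. Chen. The tight bound for pure price of anarchy in an extended miner's dilemma game. arXiv:2101.11855. Extended abstract in AAMAS 2021.
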